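# Multi-Agent Weighted Conformal Prediction without the Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

When several agents calibrate a shared score under different covariate shifts, each obtains a valid weighted conformal p-value for the same test point. These p-values are strongly dependent, and existing finite-sample guarantees for their average or their majority vote double the error level. We show that no correction is needed if one averages the *odds* $p/(1-p)$. The resulting prediction set has marginal coverage at least $1-\alpha$ for any number of agents, any sample sizes and any density ratios, each known only up to a constant. Its coverage variance is that of an average, so effective sample sizes add. The rule cannot be improved using the p-values alone, and it is the smallest valid quasi-arithmetic mean. For the ordinary mean we replace the bound $2\alpha$ by $\alpha/(1-\alpha)$, and show that its worst-case miscoverage tends to $1-e^{-\alpha/(1-\alpha)}$ as the number of agents grows. Voting, which includes the weighted-quantile-of-quantiles, does pay the full factor to first order.

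## 1 Introduction

Weighted conformal prediction (WCP) turns calibration data from one distribution into a prediction set for another. Its guarantee holds at every sample size and requires no bound on the density ratio (Tibshirani et al., 2019).

Calibration data are often spread over several data agents (DAs), each shifted differently from the target. Vejling et al. (2026) let every DA run WCP locally and take a weighted quantile of the local thresholds. They describe this vote as lying between two analyses of Cherubin (2019): one allows arbitrary dependence between the voters, and the other assumes independence. Their guarantee is asymptotic and assumes bounded ratios.

The voters here have a particular dependence. Their calibration sets are independent, but they judge one test point with one score. We ask what this structure is worth in finite samples: *can local weighted conformal predictors be averaged without inflating the error level?* They can, and there is a unique best scale on which to do it.

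**Problem formulation:** DA $k\in[K]$ holds calibration points $Z_i^k=(X_i^k,Y_i^k)$, $i\in[n_k]$, with law $P^k=P_{Y|X}P_X^k$. We write $\mathcal D$ for all calibration data. The test point $Z=(X,Y)$ has law $P=P_{Y|X}P_X$, and personalization to DA 1 is the case $P=P^1$. We assume:

- $(\mathcal A1)$ The calibration points and the test point are mutually independent.
- $(\mathcal A2)$ The density ratios $\omega^k={\rm d}P_X/{\rm d}P_X^k$ exist.
- $(\mathcal A3)$ The real-valued score $\hat s$ and all other fitted objects come from independent training data, and are treated as fixed.

Ties between scores are allowed. A prediction set $\mathcal C$ has marginal coverage (MC) $\mathbb P(Y\in\mathcal C(X))$ and calibration-conditional coverage (CCC) $\mathbb P(Y\in\mathcal C(X)\mid\mathcal D)$. A rule is *valid* at level $\alpha\in(0,1)$ if its MC is at least $1-\alpha$ for all laws, scores and sample sizes satisfying these assumptions. Its *worst-case miscoverage* is the supremum of $1-\text{MC}$ over the same instances.

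**Preview of proposed method:** Put $\hat s_i^k=\hat s(Z_i^k)$ and $\omega_i^k=\omega^k(X_i^k)$. For a candidate $z=(x,y)$, the local p-value and its odds are

$$
p_k(z)=\frac{\omega^k(x)+\sum_i\omega_i^k\,\mathbf 1[\hat s_i^k\ge \hat s(z)]}{\omega^k(x)+\sum_i\omega_i^k},\qquad o_k(z)=\frac{p_k(z)}{1-p_k(z)} .
$$

We ignore the $P$-null set on which some $\omega^k(x)$ vanishes, so $o_k\in(0,\infty]$. Throughout, $\theta=\alpha/(1-\alpha)$. We prove that, for any fixed positive weights $w_k$ summing to one,

$$
\mathbb P\Big(\sum_{k=1}^K w_k\,o_k(Z)\le\theta\Big)\le\alpha . \tag{1}
$$

Thus the average of the odds, converted back to a probability, is itself a p-value. For $K=1$ this is the WCP guarantee.

**Related works:** Under arbitrary dependence, an average of p-values must be doubled (Rüschendorf, 1982; Vovk and Wang, 2020), and majority votes pay the same factor (Cherubin, 2019; Gasparin and Ramdas, 2024). Vovk et al. (2022) study admissible merging rules in that model, and we borrow their notion of optimality.

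The closest work is Ying et al. (2026), who apply these general bounds to weighted conformal predictors from several sources. Their majority vote runs each source at level $\alpha/2$, and they report coverage of up to 97.7% for a 90% target in regression experiments. The maximum of the p-values needs no correction, but it does not average out calibration noise. Our merged p-value never exceeds it.

*Table 1: Marginal guarantees of the closest methods. Here $N=\sum_k n_k$.*

| | Density ratios | Guarantee on MC | MC as all $n_k\to\infty$ |
|---|---|---|---|
| Humbert et al. (2024) | equal to one | $\ge1-\alpha$ | $1-\alpha$ |
| Plassier et al. (2024) | sub-Gaussian | error $O(\sqrt{\log N/N})$ | $1-\alpha$ |
| Ying et al. (2026), majority vote | arbitrary | $\ge1-\alpha$ | $1-\alpha/2$ |
| Vejling et al. (2026) | bounded | asymptotic | $1-\alpha$ |
| This paper | arbitrary | $\ge1-\alpha$ | $1-\alpha$ |

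Pooling is an alternative to merging. The general construction of Tibshirani et al. (2019) is exactly valid, but it sums over permutations of the pooled sample and evaluates every ratio at every point. Plassier et al. (2024) and Ying et al. (2026) use a mixture ratio instead, at the cost of an error term.

Without shift, averaging p-values amounts to pooling with fixed weights, as in Barber et al. (2023). The difficulty under shift is that each p-value has its own random normalizer. For one DA, the same p-value appears in importance sampling (Harrison, 2012), the effect of estimated ratios is bounded by Lei and Candès (2021), and the limit law of the CCC is given by Pournaderi (2026). Corollary 1 and Proposition 1 extend the last two results to $K$ DAs.

## 2 Odds-averaged weighted conformal prediction

We describe a rule that is stronger than (1) in two ways. Its aggregation weights may depend on the covariate, and the test point is charged to only one DA. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

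***Training phase:*** fit the score, and choose functions $w_k:\mathcal X\to[0,1]$ with $\sum_k w_k\equiv1$.

***Calibration phase:*** DA $k$ computes the step functions

$$
a_k(s)=\sum_i w_k(X_i^k)\,\omega_i^k\,\mathbf 1[\hat s_i^k\ge s],\qquad b_k(s)=\sum_i\omega_i^k\,\mathbf 1[\hat s_i^k<s],\qquad G_k(s)=\frac{a_k(s)}{b_k(s)} .
$$

Each $G_k$ is nonincreasing and vanishes for large $s$.

***Testing phase:*** with $s=\hat s(x,y)$, set

$$
O(x,y)=\sum_{k=1}^K G_k(s)+\max_k\frac{w_k(x)\,\omega^k(x)}{b_k(s)},\qquad \mathcal C_\alpha^{\rm odds}(x)=\{y:O(x,y)>\theta\}. \tag{2}
$$

For given $w_k$, rescaling any $\omega^k$ leaves (2) unchanged. For constant weights, replacing the maximum by a sum gives exactly $\sum_k w_ko_k$. Hence $O\le\sum_k w_ko_k$.

**Remark 1 (Choosing the aggregation weights).** One natural choice makes $w_k$ proportional to the effective sample size $n_k/\mathbb E[\omega^k(X)]$ of Kish (1965), estimated on training data. Another is $w_k(x)\propto n_k/\omega^k(x)$, the balance heuristic of Veach and Guibas (1995). When $P=P^1$, the latter gives $w_k(x)\omega^k(x)\le n_k/n_1$. The test term in (2) then stays controlled even where some ratio is very large.

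**One-shot communication:** DA $k$ may send $(t,a_k(t),b_k(t))$ for a few values $t$ of its choice, such as local quantiles. To evaluate (2) at $s$, use that DA's largest transmitted $t\le s$, and put $O=\infty$ if there is none. This can only increase $O$, so validity is preserved. The target can then form its sets without disclosing the test covariate.

**Limitations:** The DAs must share one score. The aggregation weights must not be fitted on the calibration data, and Proposition 2(ii) shows what can happen otherwise. Our finite-sample guarantee for (2) is marginal, while its CCC is described asymptotically for fixed $K$. For the ordinary mean, we identify the exact worst case only as $K\to\infty$.

**Key theoretical results:** All proofs are in Section S1.

**Theorem 1 (Validity).** *Under $(\mathcal A1)$–$(\mathcal A3)$, we have $\mathbb P(Y\in\mathcal C_\alpha^{\rm odds}(X))\ge1-\alpha$. In particular, (1) holds.*

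**Corollary 1 (Estimated ratios).** *Let the weights be constant, and run (2) with estimates $\hat\omega^k\ge0$ satisfying $0<\int\hat\omega^k\,{\rm d}P^k<\infty$. Let $\hat P^k$ be the law proportional to $\hat\omega^k\,{\rm d}P^k$, and let $\epsilon_k$ be its total variation distance from $P$. Then the miscoverage is at most*

$$
\alpha+(1-\alpha)\sum_k w_k\epsilon_k+\alpha\max_k\epsilon_k .
$$

The next theorem shows that the odds scale is forced. A Borel set $\Gamma\subset(0,\infty]^K$ is a *lower set* if it is closed under decreasing coordinates. It defines the rule that excludes $z$ when $(o_1(z),\dots,o_K(z))\in\Gamma$.

**Theorem 2 (Optimality).** *Consider positive constant weights.*

*(i) Fix $\alpha$, $K$ and the weights. No lower set strictly containing $\{o:\sum_k w_ko_k\le\theta\}$ gives a valid rule.*

*(ii) Let $\phi:(0,\infty)\to\mathbb R$ be continuous and strictly increasing, with $\phi(\infty)$ defined as its limit. The rule that excludes $z$ when $\sum_k w_k\phi(o_k(z))\le\phi(\theta)$ is valid for all $\alpha$, $K$ and weights if and only if $\phi$ is convex. In that case its prediction set contains the one given by (1). Otherwise it fails at some level already for $K=2$, equal weights and $P=P^1$.*

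Every quasi-arithmetic mean of the p-values has the form in (ii), so the odds mean is the smallest valid one. The ordinary mean corresponds to $\phi(o)=o/(1+o)$ and is not valid. Its loss, however, is of second order in $\alpha$.

**Theorem 3 (The ordinary mean).** *Let $\bar p=\sum_k w_kp_k$ with constant weights, and let $\Psi(\alpha)=1-e^{-\alpha/(1-\alpha)}$.*

*(i) $\mathbb P(\bar p(Z)\le\alpha)\le\alpha/(1-\alpha)$.*

*(ii) For $0<\epsilon<1-\alpha$,*

$$
\mathbb E\Big[\big(\mathbb P(\bar p(Z)\le\alpha\mid\mathcal D)-\Psi(\alpha+\epsilon)\big)_+\Big]\le\exp\Big(-\frac{2\epsilon^2}{\sum_k w_k^2}\Big).
$$

*(iii) With equal weights, the worst-case miscoverage of $\{y:\bar p(x,y)>\alpha\}$ tends to $\Psi(\alpha)$ as $K\to\infty$. This remains true under the restriction $P=P^1$.*

By Markov's inequality, part (ii) also gives a CCC guarantee for many DAs, with no condition on the ratios or the sample sizes.

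Exact validity costs the odds rule nothing at first order.

**Proposition 1 (Coverage variance).** *Fix $K$, the laws and the weights, and let $n_k/n\to\nu_k\in(0,\infty)$. Suppose that $\hat s(Z)$ has a continuous distribution function $F$ and that every $\mathbb E[\omega^k(X)]$ is finite. Put $I=\mathbf 1[F(\hat s(Z))\ge1-\alpha]$ and $\alpha_k=\mathbb E[w_k(X)I]$. Then*

$$
\sqrt n\,\big(\mathbb P(Y\in\mathcal C^{\rm odds}_\alpha(X)\mid\mathcal D)-(1-\alpha)\big)\xrightarrow{d}\mathcal N(0,\sigma^2),
$$

$$
\sigma^2=\sum_k\frac1{\nu_k}\,\mathbb E\Big[\omega^k(X)\big\{(1-\alpha)^2w_k(X)^2I+\alpha_k^2(1-I)\big\}\Big].
$$

*For constant weights, the same limit holds for the set given by (1).*

For constant weights, $\sigma^2=\sum_k w_k^2\sigma_k^2/\nu_k$, where $\sigma_k^2=\mathbb E[\omega^k(X)(I-\alpha)^2]$ is the variance constant of DA $k$ alone. The choice $w_k\propto\nu_k/\sigma_k^2$ therefore adds the local precisions. If $I$ is independent of $X$, the resulting variance is $\alpha(1-\alpha)$ divided by the sum of the effective sample sizes.

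Finally, voting behaves differently. The weighted-quantile-of-quantiles set of Vejling et al. (2026), with levels $\beta,\tau\in(0,1)$, excludes $z$ exactly when

$$
\sum_k w_k\,\mathbf 1[p_k(z)\le\beta]\ge1-\tau. \tag{3}
$$

Their weights are proportional to the observed effective sample sizes $n^k_{\rm eff}=(\sum_i\omega_i^k)^2/\sum_i(\omega_i^k)^2$. With equal weights, exclusion takes $j=\lceil(1-\tau)K\rceil$ votes, and Markov's inequality bounds the miscoverage by $K\beta/j$.

**Proposition 2 (Voting).** *The following hold even under the restriction $P=P^1$.*

*(i) Let $j\le K-1$. With equal weights, or with $w_k\propto n^k_{\rm eff}$, the worst-case miscoverage of (3) is at least*

$$
r^*=\frac{\beta(K-\beta)}{j+(K-1-j)\beta}=\frac Kj\,\beta+O(\beta^2).
$$

*(ii) With $w_k\propto n^k_{\rm eff}$, the worst-case miscoverage of (3) tends to one as $K\to\infty$.*

The ratios in these examples grow with the sample size, so the examples lie outside the asymptotic regime of Vejling et al. Part (ii) rests on the known fact that empirical weight diagnostics can miss unseen heavy regions (Chatterjee and Diaconis, 2018).

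## 3 Numerical comparison

The numbers in this section evaluate the formulas above and do not come from simulations.

*Table 2: Worst-case miscoverage at nominal level 10%.*

| Rule | Factor-two or Markov bound | Proved here |
|---|---|---|
| Majority vote, $K=11$, equal weights | at most 18.34% | at least 17.03% |
| Vote with $w_k\propto n^k_{\rm eff}$, $K\to\infty$ | does not apply | 100% |
| Mean of p-values, any $K$ | at most 20% | at most 11.12% |
| Mean of p-values, equal weights, $K\to\infty$ | at most 20% | $1-e^{-1/9}\approx10.52\%$ |
| Mean of odds, any $K$ | at most 20% | exactly 10% |

As a single example, suppose three equally weighted DAs report the p-values $0.04$, $0.08$ and $0.15$. Twice the mean is $0.18$, the maximum is $0.15$, and Bonferroni's rule gives $0.12$. The odds mean gives $0.092$, and it alone excludes the candidate at level $0.1$.

## 4 Conclusion

Weighted conformal predictors that share a score can be averaged at no cost in level, under arbitrary covariate shifts. The odds scale achieves this optimally, the ordinary mean loses a second-order term, and voting loses a constant factor. We leave open whether $\Psi(\alpha)$ bounds the miscoverage of the ordinary mean for every finite $K$.

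# Supplementary Material

## S1 Proofs

We prove the main statements first. The three lemmas they use are stated and proved at the end. We write $S=\hat s(Z)$.

All lower bounds use the following model. Under $P$, the covariate $X$ is uniform on $[0,1]$, and $Y=X$ and $\hat s(x,y)=y$. Every DA has $n$ points, and $n\to\infty$ before any other limit is taken.

For a finite union of intervals $A$, we say that DA $k$ *sees* $A$ if its density is $n^{-2}$ off $A$ and constant on $A$. With probability at least $1-1/n$, all its points then lie in $A$, so that $n^k_{\rm eff}=n$. By the law of large numbers,

$$
p_k(x)\to\frac{|A\cap[x,1]|}{|A|}\quad\text{in probability, for }x\in A. \tag{4}
$$

### Proof of Theorem 1

Define

$$
\theta_k=\max_t\,\min\Big\{G_k(t),\ \theta-\sum_{j\ne k}G_j(t)\Big\}. \tag{5}
$$

These numbers depend only on $\mathcal D$. By Lemma 1 they are nonnegative and sum to at most $\theta$. We show that, for every $k$,

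$$
\mathbb E\big[w_k(X)\,\mathbf 1[O(Z)\le\theta]\big]\le\mathbb E\big[\theta_k\,\mathbf 1[O(Z)>\theta]\big]. \tag{6}
$$

Summing over $k$ gives $r\le\theta(1-r)$ for the miscoverage $r$, which is $r\le\alpha$.

Fix $k$ and condition on the data of the other DAs. Put $n=n_k$ and $H=\sum_{j\ne k}G_j$. For any list $z_1,\dots,z_{n+1}$, write $s_i=\hat s(z_i)$, $\omega_i=\omega^k(x_i)$ and $v_i=w_k(x_i)\omega_i$. Define the nonincreasing function

$$
\Phi(s)=H(s)+\frac{\sum_{i\le n+1}v_i\,\mathbf 1[s_i\ge s]}{\sum_{i\le n+1}\omega_i\,\mathbf 1[s_i<s]} .
$$

Call index $i$ *high* if $\Phi(s_i)\le\theta$, and *low* otherwise. Let

$$
V=\sum_{i\text{ high}}v_i,\qquad W=\sum_{i\text{ low}}\omega_i,\qquad\rho=V/W .
$$

These are symmetric functions of the list. If no index is high, then $V=\rho=0$. Otherwise let $t$ be the smallest high score. The high indices are then exactly those with $s_i\ge t$, so

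$$
H(t)+\rho=\Phi(t)\le\theta. \tag{7}
$$

In both cases $\rho$ is finite and $V=\rho W$.

Now take the list $(Z_1^k,\dots,Z_n^k,Z)$. Its law has density $\omega_{n+1}$ with respect to $(P^k)^{\otimes(n+1)}$. Denote expectation under the latter law by $\mathbb E'$. By symmetry,

$$
\mathbb E\big[w_k(X)\mathbf 1[n+1\text{ high}]\big]=\frac{\mathbb E'[V]}{n+1}=\frac{\mathbb E'[\rho W]}{n+1}=\mathbb E\big[\rho\,\mathbf 1[n+1\text{ low}]\big]. \tag{8}
$$

For this list,

$$
\Phi(S)=\sum_jG_j(S)+\frac{w_k(X)\omega^k(X)}{b_k(S)}\le O(Z).
$$

So $O(Z)\le\theta$ implies that $n+1$ is high. Equivalently, if $n+1$ is low then $O(Z)>\theta$.

To deduce (6) from (8), it remains to show that $\rho\le\theta_k$ whenever $n+1$ is low. This is clear if no index is high. Otherwise $S<t$, so $V=a_k(t)$ and $W=b_k(t)+\omega^k(X)$. Hence $\rho\le G_k(t)$. By (7), also $\rho\le\theta-H(t)$. Thus $\rho\le\theta_k$ by (5). ∎

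### Proof of Corollary 1

Let $R=\{z:O(z)\le\theta\}$, which depends on $\mathcal D$, and let $r=\mathbb E[P(R)]$. The proof of (6) for index $k$ requires only DA $k$'s ratio to be correct for the test law. Applying it with test law $\hat P^k$ gives

$$
w_k\,\mathbb E[\hat P^k(R)]\le\mathbb E[\theta_k\hat P^k(R^c)].
$$

Therefore $w_k(r-\epsilon_k)\le\mathbb E[\theta_k(P(R^c)+\epsilon_k)]$. Summing over $k$ yields

$$
r-\sum_kw_k\epsilon_k\le\theta\big(1-r+\max_k\epsilon_k\big),
$$

which rearranges to the claim. ∎

### Proof of Theorem 2

(i) Suppose that a lower set $\Gamma$ contains $\{o:\sum_k w_ko_k\le\theta\}$ and a point $o^*$ with $\sum_kw_ko^*_k>\theta$. We may take $o^*$ finite. The point $o^\circ=\theta o^*/\sum_kw_ko_k^*$ has weighted mean $\theta$ and lies strictly below $o^*$ in every coordinate. Put

$$
\mu=\min_k o^\circ_k>0,\qquad \xi_k=\frac{w_k(o_k^\circ-\mu)}{1+\mu},\qquad m_k=\lfloor\xi_k/\epsilon\rfloor .
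$$

In the notation of Lemma 2, as $\epsilon\to0$,

$$
\epsilon(J+1)\to\frac{\theta-\mu}{1+\mu}<\theta,\qquad t\to\frac1{1+\mu},\qquad o(m)\to o^\circ .
$$

For small $\epsilon$, Lemma 2 therefore applies, and $\Gamma$ is not valid.

(ii) If $\phi$ is convex, then $\phi(\infty)=\infty$. Jensen's inequality shows that $\sum_kw_k\phi(o_k)\le\phi(\theta)$ implies $\sum_kw_ko_k\le\theta$. Containment and validity follow.

Suppose that $\phi$ is not convex. Then there are $0<u<v$ and an affine function $L$ such that $\phi-L$ vanishes at $u$ and $v$ and is positive somewhere between them. For small $\eta>0$, the same is true of

$$
\phi(o)-L(o)+\eta(o-u)(o-v).
$$

This function therefore attains its maximum on $[u,v]$ at an interior point, which we take as $\theta$. For some $d_0\in(0,\theta)$, it follows that

$$
\phi(\theta-d)+\phi(\theta+d)\le2\phi(\theta)-2\eta d^2,\qquad0\le d\le d_0. \tag{9}
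$$

Take $\alpha=\theta/(1+\theta)$, $K=2$ and equal weights. By (9) and monotonicity, the exclusion region contains

$$
\{o:(o_1+o_2)/2\le\theta,\ \max(o_1,o_2)\le\theta+d_0\}.
$$

Apply Lemma 2 with $m=(0,1)$, $M=\theta+d_0$ and $4(1+\theta)\epsilon<d_0$. Here $o(m)=(\theta-d,\theta+d)$ with $0<d=\epsilon/t<d_0$. By (9) and continuity, the exclusion region contains a point strictly above $o(m)$. So the rule is not valid. Since $m_1=0$, the instance has $P^1=P$. ∎

### Proof of Theorem 3

(i) In this part, redefine

$$
G_k(s)=w_k\frac{\sum_i\omega_i^k\,\mathbf 1[\hat s_i^k\ge s]}{\sum_i\omega_i^k},
$$

so that $w_kp_k(z)\ge G_k(\hat s(z))$. Define $\theta_k$ by (5), with $\alpha$ in place of $\theta$. Lemma 1 gives $\theta_k\ge0$ and $\sum_k\theta_k\le\alpha$.

Fix $k$ and use the list $(Z_1^k,\dots,Z_n^k,Z)$ as in the proof of Theorem 1. Put $\Omega=\sum_{i\le n+1}\omega_i$. Let $R_i$ be the indicator that $\bar p(z_i)\le\alpha$ when DA $k$ calibrates on the other $n$ points of the list. The change of measure used in (8) shows that the miscoverage is

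$$
r=\mathbb E[R_{n+1}]=\frac{\mathbb E'[\sum_i\omega_iR_i]}{n+1}=\mathbb E\Big[\frac{\sum_{i\le n+1}\omega_iR_i}{\Omega}\Big]. \tag{10}
$$

We claim that $\rho:=w_k\sum_{i\le n}\omega_iR_i/\Omega$ is at most $\theta_k$. If $\rho>0$, choose among the indices $i\le n$ with $\omega_iR_i>0$ one with the smallest score $t$. Then $\rho\le G_k(t)$.

The p-value that DA $k$ assigns to the chosen point is $\sum_{l\le n+1}\omega_l\mathbf 1[s_l\ge t]/\Omega$, which is at least $\rho/w_k$. Since that point is excluded, $\rho+\sum_{j\ne k}G_j(t)\le\alpha$. This proves the claim.

Also $\omega_{n+1}/\Omega\le p_k(Z)$. So (10) gives

$$
w_kr\le\mathbb E[\theta_k]+\mathbb E\big[w_kp_k(Z)\,\mathbf 1[\bar p(Z)\le\alpha]\big].
$$

Summing over $k$ yields $r\le\alpha+\alpha r$.

(ii) Let $g(z)=\mathbb E[\bar p(z)]$. By Lemma 3,

$$
\mathbb P(\bar p(Z)\le\alpha\mid\mathcal D)\le\Psi(\alpha+\epsilon)+\mathbb P(\bar p(Z)\le g(Z)-\epsilon\mid\mathcal D).
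$$

Given $Z$, the variables $p_k(Z)$ are independent and lie in $[0,1]$. Hoeffding's inequality bounds the expectation of the last term by $\exp(-2\epsilon^2/\sum_kw_k^2)$.

(iii) The upper bound follows from (ii) with $\epsilon=K^{-1/4}$.

For the lower bound, fix $0<\alpha'<\alpha$ and put $c=1-\Psi(\alpha')$. Let $\pi$ have an atom of mass $1-\alpha'$ at $1$ and density $(1-\alpha')/u$ on $[c,1)$. Its total mass is $(1-\alpha')(1-\log c)=1$.

Choose $u_1=1$ and $u_2,\dots,u_K\in[c,1]$ so that their empirical law converges weakly to $\pi$ as $K\to\infty$. Let DA $k$ see $[0,u_k]$. By (4),

$$
1-\bar p(x)\ge\frac1K\sum_k\frac x{u_k}\mathbf 1[x<u_k]-o_{\mathbb P}(1).
$$

For every $x\in(c,1)$, as $K\to\infty$ the average on the right tends to

$$
(1-\alpha')\,x\Big(1+\int_x^1u^{-2}\,{\rm d}u\Big)=1-\alpha'>1-\alpha .
$$

By Fatou's lemma, the worst-case miscoverage has limit inferior at least $1-c=\Psi(\alpha')$. Let $\alpha'\uparrow\alpha$. ∎

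### Proof of Proposition 1

Replace every score by its image under $F$. Almost surely, this preserves the order of the test point and all calibration points of positive weight. We may thus assume that $S$ is uniform.

Put $q=1-\alpha$ and $G=\sum_kG_k$, and define

$$
\xi_n=\sqrt n\sum_k\frac{q\,a_k(q)-\alpha_k\,b_k(q)}{n_k}.
$$

We have $\mathbb E[a_k(t)]/n_k=\mathbb E[w_k(X)\mathbf 1[S\ge t]]$ and $\mathbb E[b_k(t)]/n_k=t$. Hence $\xi_n$ is centered, and the central limit theorem gives $\xi_n\xrightarrow{d}\mathcal N(0,\sigma^2)$.

Fix $h\in\mathbb R$ and let $t_n=q+h/\sqrt n$. The increments of $a_k/n_k$ and $b_k/n_k$ between $q$ and $t_n$ have variance at most

$$
n_k^{-1}\,\mathbb E\big[\omega^k(X)\,\mathbf 1[|S-q|\le|h|/\sqrt n]\big]=o(1/n).
$$

Expand each ratio $a_k(t_n)/b_k(t_n)$ around the means of its numerator and denominator. Since $\sum_k\mathbb E[a_k(t)]/\mathbb E[b_k(t)]=(1-t)/t$, this gives

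$$
\sqrt n\,(G(t_n)-\theta)=\frac{\xi_n-h}{q^2}+o_{\mathbb P}(1). \tag{11}
$$

If $G(t_n)>\theta$, every test point with $S\le t_n$ is covered, so the CCC is at least $t_n$.

For the other direction we truncate the test weight, as in Pournaderi (2026). By integrability, there is a sequence $\epsilon_n\to0$ with

$$
\mathbb P\Big(\sum_k\omega^k(X)>\epsilon_n\sqrt n\Big)=o(n^{-1/2}).
$$

For all other test points with $S\ge t_n$, the test term in (2) is at most $\epsilon_n\sqrt n/\min_kb_k(t_n)=o_{\mathbb P}(n^{-1/2})$. This remains true if the maximum in (2) is replaced by a sum.

Fix $\eta>0$. By (11), outside an event of vanishing probability, $\xi_n>h+\eta$ implies that the CCC is at least $t_n$. Likewise, $\xi_n<h-\eta$ implies that it is at most $t_n+o(n^{-1/2})$. As $h$ and $\eta$ are arbitrary, the rescaled CCC has the limit law of $\xi_n$. ∎

### Proof of Proposition 2

(i) Since $j<K$, we have $r^*>\beta$. Fix $r\in(\beta,r^*)$. Divide each of the intervals $(1-\beta,1]$ and $(1-r,1-\beta]$ into $K-1$ equal cells, labeled cyclically by the DAs $2,\dots,K$.

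Let DA 1 see $[0,1]$. Let DA $k\ge2$ see $[0,1-r]$, together with $j-1$ consecutive cells of the first interval and $j$ consecutive cells of the second, starting in each case from its own label.

Each DA $k\ge2$ then sees length $v=(jr-\beta)/(K-1)$ above $1-r$. The condition $r<r^*$ is equivalent to $v/(1-r+v)<\beta$. By (4), with probability tending to one, such a DA votes against any given point above $1-r$ that it sees. DA 1 likewise votes against any given point above $1-\beta$.

So every point above $1-r$ receives at least $j$ votes with probability tending to one. Also, all $n^k_{\rm eff}$ equal $n$ with probability tending to one, so the two weightings agree. The miscoverage has limit inferior at least $r$. Let $r\uparrow r^*$.

(ii) Fix $\eta\in(0,1)$, and choose $\lambda$ so large that $(1-\eta)/(1-\eta+\lambda\eta)<\beta$. Let $P^1=P$. Each DA $k\ge2$ spreads mass $\lambda/n$ uniformly on $[\eta,1]$ and the rest uniformly on $[0,\eta)$. Its number $N_k$ of points in $[\eta,1]$ converges in law to ${\rm Poisson}(\lambda)$.

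If $N_k=0$, then $n^k_{\rm eff}=n$, and for $x\ge\eta$,

$$
p_k(x)\to\frac{1-\eta}{1-\eta+\lambda\eta}<\beta .
$$

If $N_k\ge1$, then $n^k_{\rm eff}\le(\sum_i\omega_i^k/\max_i\omega_i^k)^2=O_{\mathbb P}(1)$.

Let $L$ count the DAs $k\ge2$ with $N_k=0$. Their share of the vote is $L/(L+1)+o_{\mathbb P}(1)$, and $L$ converges in law to ${\rm Binomial}(K-1,e^{-\lambda})$. The worst-case miscoverage is thus at least $(1-\eta)\,\mathbb P(L/(L+1)>1-\tau)$, computed under this limit law. Let $K\to\infty$ and then $\eta\to0$. ∎

### Auxiliary lemmas

The first lemma divides the level among the DAs. It is where the shared score enters the proof of Theorem 1.

**Lemma 1.** *Let $G_1,\dots,G_K:\mathbb R\to[0,\infty]$ be nonincreasing, take finitely many values, and vanish for large arguments. For any $\theta>0$, the numbers $\theta_k$ in (5) are nonnegative and satisfy $\sum_k\theta_k\le\theta$.*

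*Proof.* Taking $t$ large shows that $\theta_k\ge0$. Let $t_k$ attain the maximum in (5), and choose $l$ for which $t_l$ is smallest. For $j\ne l$, we have $\theta_j\le G_j(t_j)\le G_j(t_l)$. Also $\theta_l\le\theta-\sum_{j\ne l}G_j(t_l)$, and this sum is finite because $\theta_l\ge0$. Adding these inequalities proves the claim. ∎

The second lemma supplies instances on which (1) is almost an equality and the odds approach a prescribed boundary point.

**Lemma 2.** *Fix positive constant weights and integers $m_k\ge0$, and put $J=\sum_km_k$. Let $\epsilon>0$ satisfy $\epsilon(J+1)<\theta$. Define*

$$
t=(1-\alpha)(1+\epsilon J),\qquad o(m)_k=\frac{1-t+\epsilon m_k/w_k}{t},
$$

*and let $M>\theta+(1+\theta)\epsilon(J+1)/\min_kw_k$. Suppose that a lower set $\Gamma$ contains*

$$
\Big\{o:\sum_kw_ko_k\le\theta,\ \max_ko_k\le M\Big\}
$$

*and a point strictly above $o(m)$ in every coordinate. Then $\Gamma$ has miscoverage greater than $\alpha$ on some instance in which $P^k=P$ whenever $m_k=0$.*

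*Proof.* For small $\lambda>0$, put $\lambda_k=\lambda\mathbf 1[m_k>0]$ and $\Lambda=\sum_k\lambda_k$. Partition an interval $(1-\gamma,1]$ into intervals $E_k$ of lengths $\lambda_k\epsilon/w_k$, so that $\gamma=O(\lambda)$. Give DA $k$ density $w_k/(n\epsilon)$ on $E_k$ and constant density elsewhere.

Let $N_k$ count the points of DA $k$ in $E_k$, and put $|N|=\sum_kN_k$. As $n\to\infty$, the counts converge in law to independent ${\rm Poisson}(\lambda_k)$ variables.

Divide all ratios by $n$. Each point of DA $k$ in $E_k$ then has weight $\epsilon/w_k$. The weighted empirical measure of its other points converges to Lebesgue measure off $E_k$. Conditionally on fixed counts, it follows that

$$
o_k(x)=\frac{1-x+\epsilon(N_k-\lambda_k)/w_k}{x}+o_{\mathbb P}(1),\qquad0<x\le1-\gamma, \tag{12}
$$

$$
o_k(x)\le\frac{\gamma+\epsilon(N_k+\mathbf 1[x\in E_k])/w_k}{1-\gamma}+o_{\mathbb P}(1),\qquad x>1-\gamma. \tag{13}
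$$

The weighted mean of the main terms in (12) is below $\theta$ exactly when

$$
x>t_N:=(1-\alpha)\big(1+\epsilon(|N|-\Lambda)\big).
$$

Suppose that $|N|\le J$ and that $\lambda$ is small. Then $0<t_N<1-\gamma$. The weighted mean of the main terms in (13) is $(\gamma+\epsilon(|N|+1))/(1-\gamma)$, which is below $\theta$. For $x>t_N$, all the main terms are also below $M$. Hence each $x>t_N$ is excluded with probability tending to one.

When $N=m$, the main terms in (12) equal $o(m)$ at $(\lambda,x)=(0,t)$. By continuity, there is $\kappa>0$, independent of small $\lambda$, such that each $x\in(t_N-\kappa,t_N)$ is then also excluded with probability tending to one.

By Fatou's lemma, the limit inferior of the miscoverage is at least

$$
\mathbb E\big[(1-t_N)\mathbf 1[|N|\le J]\big]+\kappa\,\mathbb P(N=m)\ \ge\ \alpha-\mathbb P(|N|>J)+\kappa\,\mathbb P(N=m),
$$

where $N$ now has the Poisson limit law. We used $\mathbb E[1-t_N]=\alpha$ and $t_N\ge0$.

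Finally, $\mathbb P(N=m)=e^{-\Lambda}\lambda^J/\prod_km_k!$, whereas $\mathbb P(|N|>J)=O(\lambda^{J+1})$. The bound exceeds $\alpha$ for small $\lambda$, and then so does the miscoverage for large $n$. ∎

The last lemma bounds the probability that the expected p-value is small.

**Lemma 3.** *Let $g(z)=\mathbb E[\bar p(z)]$. For $0<\alpha'<1$, we have $\mathbb P(g(Z)\le\alpha')\le\Psi(\alpha')$.*

*Proof.* Let $F$ be the distribution function of $S$. For $z=(x,y)$ with score $s$, define

$$
\psi_k(z)=n_k\,\mathbb E\Big[\frac1{\omega^k(x)+\sum_{i<n_k}\omega_i^k}\Big],\qquad\psi=\sum_kw_k\psi_k .
$$

By symmetry,

$$
1-\mathbb E[p_k(z)]=n_k\,\mathbb E\Big[\frac{\omega_{n_k}^k\mathbf 1[\hat s_{n_k}^k<s]}{\omega^k(x)+\sum_{i\le n_k}\omega_i^k}\Big]\le F(s-)\,\psi_k(z). \tag{14}
$$

The inequality drops $\omega^k_{n_k}$ from the denominator and uses independence.

Next, changing the law of $Z$ from $P$ to $P^k$ turns it into the $n_k$-th calibration point. Therefore

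$$
\mathbb E\big[\psi_k(Z)\mathbf 1[S\ge s]\big]=\mathbb E\Big[\frac{\sum_i\omega_i^k\mathbf 1[\hat s_i^k\ge s]}{\sum_i\omega_i^k}\Big]\le\mathbb E[p_k(z)]. \tag{15}
$$

Let $R=\{z:g(z)\le\alpha'\}$, and suppose that $r=P(R)>0$. For every $z\in R$, (15) gives $\mathbb E[\psi(Z)\mathbf 1[S\ge s]]\le\alpha'$. Take $s$ to be the smallest score on $R$, or let it decrease to the infimum if there is no smallest one. This yields

$$
\mathbb E\big[\psi(Z)\mathbf 1[Z\in R]\big]\le\alpha'.
$$

On $R$, (14) gives $\psi(z)\ge(1-\alpha')/F(s-)$. The randomized probability integral transform provides a uniform variable $U\ge F(S-)$. Hence

$$
\frac{\alpha'}{1-\alpha'}\ge\mathbb E\Big[\frac{\mathbf 1[Z\in R]}{U}\Big]\ge\int_{1-r}^1\frac{{\rm d}u}u=-\log(1-r).
$$

The second inequality holds because, among events of probability $r$, the expectation is smallest on $\{U>1-r\}$. Rearranging gives $r\le\Psi(\alpha')$. ∎
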